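# The Value of Simulated Trajectories in Offline Preference Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline preference-based reinforcement learning must decide what to show a human: trajectories from the log, or rollouts of a learned model. Simulated rollouts have been credited with removing the concentrability coefficient from the number of queries. We determine how much they can save. Suppose that the behavioural policy is Markov and returns are bounded by a constant. Then every adaptive strategy that asks $N$ queries, about trajectories whose transitions the log covers, can be emulated with $O(H^2N\log|\mathcal F|)$ comparisons of unmodified logged trajectories. Here $H$ is the horizon and $\mathcal F$ is an arbitrary reward class. Concentrability affects only the amount of unlabeled data. We prove that this bound is tight in $H$, $N$ and $\log|\mathcal F|$ jointly, up to polylogarithmic factors in the size of the log. Under a prior on the reward, plain uncertainty sampling attains it against all such strategies at once. Finally, we show that simulation can bring unbounded savings for mixtures of behavioural policies, and exponential savings for dense rewards.

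## 1 Introduction

Offline reinforcement learning (RL) learns a policy from logged trajectories. Preference-based RL replaces a hand-written reward with human comparisons. Pace et al. (2025) formalize their combination: the learner holds a reward-free log, cannot act in the environment, and may ask a human to compare trajectories. Logs are often large, while human answers are scarce.

Two designs compete in this setting. OPRL (Shin et al., 2023) shows the human logged trajectories. Sim-OPRL (Pace et al., 2025) shows rollouts of promising policies in a learned model. The case for simulation looks strong. A log can cover every step of a good policy without containing anything like a full run of it, and known guarantees for logged queries grow with a concentrability coefficient. However, simulation needs a model, and it asks experts to judge episodes that never happened.

We therefore ask: *How many human queries can simulated trajectories save?* Comparing upper bounds for two algorithms cannot settle this. We instead compare all strategies of the two kinds, for every reward class. Under Markov logging and bounded returns, the largest possible saving on covered transitions is a factor of $\tilde\Theta(H^2\log|\mathcal F|)$, however large the concentrability coefficient is, provided the log is long enough.

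We make four contributions. (1) In Section 4, we express the return of an unseen trajectory as a signed sum of averages of logged returns. In tabular problems this gives an **exact emulation** of a simulated query by $O(H^2)$ logged ones. (2) In Section 5, we prove our main result, a **reduction from any covered elicitation strategy to logged comparisons**. (3) We show there that **uncertainty sampling is competitive with the best simulated strategy** under any prior, and we remove concentrability from the reward term of OPRL. (4) In Section 6, we prove a **matching lower bound** and show that Markov logging and bounded returns are both needed.

## 2 Related Work

Table 1 compares our results with the closest ones.

**Table 1: Guarantees for offline RL from trajectory comparisons.**

| Framework | Active | Logged queries only | Reward term free of concentrability | Competes with every covered strategy |
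|---|:-:|:-:|:-:|:-:|
| Zhan et al. (2024); Jia et al. (2025); Ren & Xie (2026) | ✗ | ✓ | ✗ | ✗ |
| OPRL, as analyzed by Pace et al. (2025) | ✓ | ✓ | ✗ | ✗ |
| Sim-OPRL (Pace et al., 2025) | ✓ | ✗ | see Section 6.2 | ✗ |
| OPRIDE with rollouts (Yang et al., 2026) | ✓ | ✗ | ✓ | ✗ |
| OPRIDE with offline queries | ✓ | ✓ | ✗ | ✗ |
| **This work** | ✓ | ✓ | ✓ | ✓ |

**Offline Preference-based RL.** Zhan et al. (2024) study fixed preference datasets and show that per-step coverage does not suffice in general. For Markov logs, Jia et al. (2025) prove that it does, by splitting trajectories into prefixes and suffixes. Ren & Xie (2026) sharpen the horizon dependence. These works label the log passively, so their label counts scale with concentrability. We use the same split. Conditional averages of whole-episode returns, and estimators built from edges and vertices, also appear in work on aggregate bandit feedback (Lancewicki & Mansour, 2025; Maiti et al., 2025).

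**Preference Elicitation.** Chen et al. (2022) and Yang et al. (2026) obtain eluder-dimension bounds when queries are policy rollouts. The bound of Yang et al. for purely offline queries (their Theorem 10) has an additional density ratio. Kong & Yang (2022) study active reward learning with labels on single steps, where nothing has to be inferred from whole trajectories.

**Competitive Active Learning.** Several methods come within a factor of about $\log|\mathcal F|$ of the best strategy that uses the *same* set of queries (Golovin et al., 2010; Chen et al., 2015; Price & Zhou, 2023). Our competitor can ask queries that we cannot. We borrow the device of running it against a reference model from Foster et al. (2021), and the tilted posterior from Zhang (2022).

## 3 Problem formulation

### 3.1 Preliminaries

**Markov Decision Process.** We consider an episodic MDP with horizon $H$, transition kernel $T$ and fixed initial state $s_1$. States are layered by time. The state and action sets are countable, and their sizes enter none of our upper bounds. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$. Its $h$-th transition is $e_h(\tau)=(s_h,a_h,s_{h+1})$, where $s_{H+1}$ is a dummy state.

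A scalar or vector function is *additive* if $\phi(\tau)=\sum_h\phi(s_h,a_h)$. Rewards are additive. We write $d^\pi$ for the trajectory law of a policy $\pi$, and $V^\pi_r=\mathbb E_{\tau\sim d^\pi}r(\tau)$. The true reward is $R$, with optimal policy $\pi^*$.

**Preference Feedback.** A query is a pair $x=(\tau,\tau')$, and $r(x)=r(\tau)-r(\tau')$. Under reward $r$, the answer $o\in\{0,1\}$ satisfies $P_r(1\mid x)=\sigma(r(x))$, where $\sigma$ is the logistic function. Every query receives fresh noise, even when it is repeated.

**Assumption 3.1 (Realizability and boundedness).** $R$ belongs to a finite class $\mathcal F$, and $0\le r(\tau)\le R_{\max}$ for all $r\in\mathcal F$ and all $\tau$. We set $\kappa=1/\sigma'(R_{\max})$.

**Assumption 3.2 (Markov logging).** Logged trajectories are independent draws from $\mu=d^{\pi_\beta}$, where $\pi_\beta$ is an unknown Markov policy.

Apart from finiteness, which we relax in Section 5.1, both assumptions are part of the setting of Pace et al. (2025). We assume nothing about $T$.

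### 3.2 Elicitation Strategies

A *strategy* $\mathsf A$ is any randomized procedure that reads $n\ge0$ logged trajectories, asks $N$ adaptive queries about arbitrary trajectories, and returns an output such as a policy. It is *log-only* if it shows the human only whole logged trajectories. Let $\mathbb P_r$ be the law of its transcript (log, random seed, queries, answers and output) when the answers follow reward $r$.

**Definition 3.1 (Coverage).** A trajectory law $\nu$ is *$C$-covered* if $\nu(e_h=e)\le C\mu(e_h=e)$ for all $h$ and $e$. A law on sequences of $N$ queries is $C$-covered if a uniformly chosen one of its $2N$ trajectories has a $C$-covered law. A strategy is *$(C,\eta)$-covered at $R$* if the law of its queries under $\mathbb P_R$ is within total variation $\eta$ of a $C$-covered law.

For $\nu=d^\pi$, the least such $C$ is the usual state-action density ratio. The ratio for whole trajectories may be exponentially larger. The definition includes the following strategies.

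1. A strategy that shows rollouts of adaptively chosen $C$-covered policies is $(C,0)$-covered. If it selects each pair among $b$ rollouts, it is $(bC,0)$-covered.
2. If it rolls out in a learned model instead, then $\eta$ is at most the total variation distance between the two query sequences.
3. Call a strategy *splicing* if every transition it shows occurs at the same step in its log. Rollouts in the empirical model are an example. A splicing strategy is always $(n,0)$-covered, because $e$ occurs at step $h$ of the log with probability at most $n\mu(e_h=e)$.

Some coverage is necessary, since transitions that are never logged may carry information that no logged comparison reveals.

**Emulation Criterion.** We use logged comparisons to learn a reward $\hat R$ for which $\mathbb E\,\mathrm{TV}(\mathbb P_{\hat R},\mathbb P_R)$ is small. We then run $\mathsf A$ with answers drawn from $\hat R$, at no human cost. The result is a log-only strategy. The probability of any event, such as returning an $\epsilon$-optimal policy, changes by at most this expected distance.

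## 4 Simulated Queries as Combinations of Logged Queries

Let $J=2H-1$. For a trajectory $\tau$, define $J$ events about a logged trajectory $\xi$:
$$E_{2h-1}(\tau)=\{e_h(\xi)=e_h(\tau)\}\quad(h\le H),\qquad E_{2h}(\tau)=\{s_{h+1}(\xi)=s_{h+1}(\tau)\}\quad(h<H).$$

**Lemma 4.1 (Splicing identity).** If every transition of $\tau$ has positive probability under $\mu$, then every bounded additive $\phi$ satisfies
$$\phi(\tau)=\sum_{j=1}^{J}(-1)^{j-1}\,\mathbb E_{\xi\sim\mu}\big[\phi(\xi)\mid E_j(\tau)\big].$$

The coefficients have total size $J$, however rare the events are. Rarity only affects how long we must search the log. The next lemma shows that the search needs no knowledge of $\mu$ or of the target trajectory.

**Lemma 4.2 (Uncertainty transfer).** Let $\phi$ be bounded and additive, with values in a finite-dimensional space with a seminorm $\|\cdot\|$. Let $\nu$ be $C$-covered and $m\ge C+1$. Draw $\tau\sim\nu$ and $\xi_1,\dots,\xi_m\sim\mu$ independently. Then, for $p\in\{1,2\}$,
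$$\mathbb E\|\phi(\tau)-\phi(\xi_1)\|^p\le2(2H)^p\;\mathbb E\max_{i,i'\le m}\|\phi(\xi_i)-\phi(\xi_{i'})\|^p .$$

When transitions recur in the log, the identity gives an exact emulation.

**Theorem 4.1 (Exact emulation).** Suppose that every transition in the query $x$ has probability at least $p_0>0$ under $\mu$. There is a log-only procedure, given only $x$ and $R_{\max}$, whose output bit has exactly the law $P_R(\cdot\mid x)$. In expectation it uses at most $cH^2$ comparisons and $cH^2/p_0$ logged trajectories, where $c$ depends only on $R_{\max}$.

The proofs are in Appendices A.2 and A.3. In large state spaces, a given transition may never appear in a log of reasonable size. We treat that case next.

## 5 Emulation from Offline Trajectories

Algorithm 1 repeatedly reads a batch of logged trajectories and asks about its most uncertain pair.

> **Algorithm 1: Emulation by uncertainty sampling**
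>
> **Input:** distribution $\rho_1$ on $\mathcal F$, batch size $m$, query budget $N_p$.
>
> For $k=1,\dots,N_p$:
> 1. Set $\bar r_k=\mathbb E_{r\sim\rho_k}[r]$ and $v_k(x)=\mathrm{Var}_{r\sim\rho_k}[r(x)]$.
> 2. Read a batch $B_k$ of $m$ fresh logged trajectories.
> 3. Ask about $x_k\in\arg\max_{x\in B_k\times B_k}v_k(x)$ and observe $o_k$.
> 4. Compute $\rho_{k+1}$ by update (1) or update (2).
>
> **Output:** $\hat R=\bar r_k$ for a uniformly random $k\le N_p$.

**Bayesian Update.** Given a prior $\rho_1$, we use Bayes' rule:
$$\rho_{k+1}(r)\propto\rho_k(r)\,P_r(o_k\mid x_k).\tag{1}$$
This is OPRL's disagreement sampling, with a posterior in place of an ensemble.

**Worst-case Update.** Without a prior, we add weight to the rewards that $\mathsf A$ could tell apart from $\bar r_k$. Fix $\delta\in(0,1)$. Run $\mathsf A$ on the first $n$ trajectories of $B_k$. Halt it just before the sum of $v_k$ over its queries would exceed $\delta^2$. Let $\ell_k(r)$ be the squared total variation distance between the laws of this halted run under $r$ and under $\bar r_k$. Starting from a uniform $\rho_1$, we set
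$$\rho_{k+1}(r)\propto\rho_k(r)\sqrt{P_r(o_k\mid x_k)}\;e^{\gamma\ell_k(r)},\qquad\gamma=\frac{\delta}{256\kappa H^2N}.\tag{2}$$
Computing $\ell_k$ uses the code of $\mathsf A$ and no human answers. Because of the halting rule, $\mathsf A$ needs to be covered only at the true reward. It may leave the support of the log under every other reward.

### 5.1 Theoretical Guarantees

Our main result is proven in Appendix A.4.

**Theorem 5.1 (Emulation of any covered strategy).** Let $\mathsf A$ be a strategy that reads $n$ trajectories and asks $N$ queries. Run Algorithm 1 with update (2), batch size $m\ge\max\{n,C+1\}$ and
$$N_p\ \ge\ \frac{2048\,\kappa\,H^2N\log|\mathcal F|}{\delta^3}.$$
Then $\mathbb E\,\mathrm{TV}(\mathbb P_{\hat R},\mathbb P_R)\le\delta+\eta$ for every $R\in\mathcal F$ at which $\mathsf A$ is $(C,\eta)$-covered.

The coefficient $C$ appears only in the batch size. For splicing strategies, no coverage hypothesis remains.

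**Corollary 5.1.** Every splicing strategy can be replaced by a log-only strategy whose output law is within $\delta$ of the original, for every $R\in\mathcal F$. The replacement uses $N_p=O(\kappa H^2N\log|\mathcal F|/\delta^3)$ comparisons and $O(nN_p)$ logged trajectories.

Under a prior, the emulator does not need to know which strategy it is emulating. Let $\mathrm{Ent}$ denote Shannon entropy.

**Theorem 5.2 (Uncertainty sampling is universal).** Let $R\sim\rho_1$, independently of the log. Run Algorithm 1 with update (1), batch size $m\ge C+1$ and $N_p\ge128\,\kappa H^2N\,\mathrm{Ent}(\rho_1)/\delta^3$. Then $\mathbb E\,\mathrm{TV}(\mathbb P_{\hat R},\mathbb P_R)\le\delta+\eta$ for every $N$-query strategy that is $(C,\eta)$-covered on the support of $\rho_1$.

One set of logged comparisons therefore serves every covered strategy. This includes the Bayes-optimal one for any objective chosen later.

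**Infinite Classes.** Theorem 5.1 can be applied to a finite subclass that approximates every $x\mapsto r(x)$ uniformly to within $\delta/\sqrt{N_p}$, where $N_p\ge N$. By (5) in Appendix A.1, replacing $R$ with its approximation changes the run of Algorithm 1, the law $\mathbb P_R$ and the slack $\eta$ by at most $\delta/4$ each. The error is then at most $2\delta+\eta$, and a covering number replaces $|\mathcal F|$.

**Suboptimality of OPRL.** Lemma 4.2 also gives a direct guarantee when only $\pi^*$ is covered. Let $\Lambda=\log(|\mathcal F|N_p)$ and $L_k(r)=\sum_{i<k}\log P_r(o_i\mid x_i)$. Define
$$\mathcal R_k=\{r\in\mathcal F: L_j(r)\ge\max_{r'}L_j(r')-\Lambda\ \ \forall j\le k\},\qquad w_k(x)=\max_{r,r'\in\mathcal R_k}|r(x)-r'(x)|.$$
In round $k$, query the pair that maximizes $w_k$ in a fresh batch of $m$ trajectories.

Fix a pessimistic evaluator $\underline V$ that satisfies $\underline V^\pi_r\le V^\pi_r$ and $\underline V^{\pi^*}_r\ge V^{\pi^*}_r-\epsilon_T$ for all $\pi$ and all $r\in\mathcal F$. The transition confidence set of Pace et al. (2025), built on separate data, gives one with high probability. With one more logged trajectory $\xi_0$, output
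$$\hat\pi\in\arg\max_\pi\min_{r\in\mathcal R_{N_p}}\big[\underline V^\pi_r-r(\xi_0)\big].$$

**Theorem 5.3.** Let $d_E$ be the $(1/N_p)$-eluder dimension of $\{x\mapsto r(x):r\in\mathcal F\}$. If $d^{\pi^*}$ is $C$-covered and $m\ge C+1$, then
$$\mathbb E\big[V^{\pi^*}_R-V^{\hat\pi}_R\big]\le\underbrace{\epsilon_T}_{\text{transition term}}+\underbrace{O\!\left(H\sqrt{\frac{\kappa\,d_E\,\Lambda}{N_p}}+\frac{H(1+R_{\max})(1+d_E)}{N_p}\right)}_{\text{reward term}}.$$

The reward term contains no concentrability coefficient. The proof is in Appendix A.5.

## 6 The Advantage of Simulated Trajectories

We now show that simulation can save as much as Section 5 allows, and much more when our assumptions fail.

### 6.1 Theoretical Guarantees

Say that a log-only strategy *succeeds* if it returns an $\epsilon$-optimal policy with probability at least $2/3$, for every $R\in\mathcal F$. It may know $T$ and $\mu$, and it may choose its queries freely among $N_o$ logged trajectories.

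**Theorem 6.1 (Matching lower bound).** There is a universal constant $c>0$ with the following property. Let $q=\lceil\log_2(100N_o)\rceil$, $H\ge q+2$, $N\ge6400(q+1)^2$ and $L\ge75q$. There are two instances, each with an accuracy $\epsilon>0$, in which every successful log-only strategy needs:

- **(a)** at least $cH^2N/q^2$ queries, although $|\mathcal F|=2$ and there is one state per step;
- **(b)** at least $cH^2NL/q^5$ queries, although $\log|\mathcal F|\le L$.

In both instances, $R_{\max}=1$, logging is Markov and every policy is $6H$-covered. Moreover, rolling out two fixed policies once and comparing the two rollouts $N$ times finds an optimal policy with probability at least $0.99$.

Part (a) matches Theorem 4.1. Part (b) matches Theorem 5.1, and also Theorem 5.2, because its proof uses a uniform prior. Both parts are proven in Appendix A.6.

**Proposition 6.1 (Both assumptions are needed).** There are two instances with $|\mathcal F|=2$ and $\epsilon=1/3$, in which every policy is $4$-covered and $O(1)$ comparisons of rollouts find an optimal policy with probability $0.99$, such that:

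- **(a)** in the first, $R_{\max}=1$, each logged episode follows one of two Markov policies, and no log-only strategy succeeds;
- **(b)** in the second, logging is Markov, per-step rewards lie in $[0,1]$, and every successful log-only strategy has $\max\{N_o,N_p\}\ge e^{\Omega(H)}$.

The proof is in Appendix A.7.

### 6.2 Discussion

**What Simulation Buys.** On covered transitions, simulation has two benefits. It can put $H$ informative steps into one episode, which is worth a factor of $H^2$. It can also try combinations of actions in a context that the log visits only once, which is worth a factor of $\log|\mathcal F|$. Theorem 5.1 shows that there is no further benefit when logs are Markov and returns are bounded. The savings of roughly 1.3 to 7.5 times over uncertainty sampling reported by Pace et al. (2025) are consistent with this.

Larger savings need other conditions: heterogeneous behaviour, large gaps between logged returns, a log that is too short, or a model that extrapolates beyond the log.

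**Concentrability vs. Class Complexity.** Theorem 6.1 of Pace et al. (2025) states a reward term of order $\kappa\sqrt{\log|\mathcal F|/N_p}$ for Sim-OPRL and every reward class. It cannot hold in that generality. Take one step, $K$ actions, and the $K$ rewards that pay $1$ for a single action. Every answer is a fair coin until the paying action is shown, so every method needs $\Omega(K)$ queries. This is why Theorem 5.3 contains $d_E$, and why our main results compare strategies directly.

**Limitations.** We do not claim optimal dependence on $\kappa$ or $\delta$. Update (2) is a statistical reduction and may be expensive to compute. Update (1) needs only posterior means and variances.

## 7 Conclusion

With Markov logs and bounded returns, simulating covered trajectories can reduce the number of human queries by a factor of $\tilde\Theta(H^2\log|\mathcal F|)$, and no more. Concentrability can be paid for entirely with unlabeled trajectories, and under a prior, uncertainty sampling already does so. Natural next steps are an efficient form of the worst-case reduction and the exact value of simulation for behaviour with limited memory.

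## A Theoretical Details

Section A.1 collects standard inequalities. Sections A.2 to A.5 prove the upper bounds, and Sections A.6 and A.7 prove the lower bounds.

### A.1 Divergences between Preference Labels

Let $\psi(a)=\log(1+e^a)$. On $[-R_{\max},R_{\max}]$ we have $1/\kappa\le\psi''=\sigma'\le1/4$. Take logits $a,b$ in this interval. The KL divergence between the corresponding labels is $\psi(b)-\psi(a)-\psi'(a)(b-a)$, so
$$\frac{(a-b)^2}{2\kappa}\le\mathrm{KL}\big(\sigma(a)\,\|\,\sigma(b)\big)\le\frac{(a-b)^2}{8}.\tag{3}$$
Their Bhattacharyya coefficient, $\mathrm{BC}(a,b)=\sqrt{\sigma(a)\sigma(b)}+\sqrt{\sigma(-a)\sigma(-b)}$, satisfies
$$\mathrm{BC}(a,b)=e^{\psi(\frac{a+b}2)-\frac{\psi(a)+\psi(b)}2}\le e^{-(a-b)^2/(8\kappa)}\le1-\frac{(a-b)^2}{16\kappa}.\tag{4}$$
The last step uses $(a-b)^2\le8\kappa$, which holds because $\kappa=2+2\cosh R_{\max}\ge R_{\max}^2$.

Suppose that two rewards have logits within $\alpha$ on every query a procedure can ask. By (3), the chain rule and Pinsker's inequality, its transcripts after $K$ queries satisfy
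$$\mathrm{TV}\le\alpha\sqrt K/4.\tag{5}$$

### A.2 Splicing: Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Condition a logged trajectory on visiting $s$ at step $h$. Let $\phi^-_h(s)$ be the expected sum of $\phi$ over the steps before $h$, and $\phi^+_h(s)$ the expected sum over steps $h,\dots,H$. Thus $\phi_1^-=\phi^+_{H+1}=0$. By the Markov property,
$$\mathbb E[\phi(\xi)\mid E_{2h-1}(\tau)]=\phi^-_h(s_h)+\phi(s_h,a_h)+\phi^+_{h+1}(s_{h+1}),$$
$$\mathbb E[\phi(\xi)\mid E_{2h}(\tau)]=\phi^-_{h+1}(s_{h+1})+\phi^+_{h+1}(s_{h+1}).$$
In the alternating sum, all terms $\phi^\pm$ cancel. ∎

*Proof of Lemma 4.2.* Condition on $\xi_1$ and put $g(\xi)=\|\phi(\xi)-\phi(\xi_1)\|^p$. The signs in Lemma 4.1 sum to one, so the identity also holds for $\phi-\phi(\xi_1)$. By convexity,
$$\mathbb E_{\tau\sim\nu}\,g(\tau)\le J^{p-1}\sum_{j=1}^J\mathbb E_{\xi\sim\mu_j}g(\xi),\qquad\text{where }\mu_j=\mathbb E_{\tau\sim\nu}\,\mu(\cdot\mid E_j(\tau)).$$
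For fixed $j$, the events $E_j(\tau)$ are the cells of a partition. Coverage gives $\nu(E)\le C\mu(E)$ for each cell $E$, so $\mu_j\le C\mu$.

Fix $t\ge0$ and let $y=\mu(g>t)$. Since $m-1\ge C$,
$$\mu_j(g>t)\le\min\{1,Cy\}\le2(1-e^{-Cy})\le2\big(1-(1-y)^{m-1}\big)=2\Pr\Big(\max_{i\ge2}g(\xi_i)>t\Big).$$
Integrating over $t$ gives $\mathbb E_{\mu_j}g\le2\,\mathbb E\max_{i\ge2}g(\xi_i)$. Sum over $j$ and average over $\xi_1$. ∎

### A.3 Exact Emulation: Proof of Theorem 4.1

We use Theorem 2 and Proposition 21 of Nacu & Peres (2005). Let $I\subset(0,1)$ be a closed interval and $f:I\to(0,1)$ be real analytic. Then a coin of bias $f(p)$ can be generated from flips of a coin of unknown bias $p\in I$, and the expected number of flips is bounded uniformly in $p$. We apply this to
$$f(p)=\frac12+\frac{\sigma^{-1}(p)}{4R_{\max}}\quad\text{on }[\sigma(-R_{\max}),\sigma(R_{\max})],$$
and to $f^{-1}$ on $[1/4,3/4]$. Both functions depend only on $R_{\max}$. Let $x=(\tau,\tau')$.

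*First coin.* Draw $j$ uniformly from $\{1,\dots,J\}$. Scan fresh logged trajectories for some $\xi\in E_j(\tau)$, and then for some $\xi'\in E_j(\tau')$. This takes at most $2/p_0$ trajectories in expectation. Swap $\xi$ and $\xi'$ if $j$ is even, and apply the procedure for $f$ to repeated comparisons of this pair. By Lemma 4.1, the result has bias $\frac12+R(x)/(4R_{\max}J)$.

*Second coin.* Apply the procedure for $f^{-1}$ to independent copies of the first coin. The result has bias $\sigma(z)$, where $z=R(x)/J$.

*Output.* Drive a $\pm1$ walk from $0$ with independent copies of the second coin, until it hits $\pm J$. By the gambler's ruin formulas, it ends at $+J$ with probability $\sigma(Jz)=\sigma(R(x))$. Its expected duration is $J\tanh(Jz/2)/\tanh(z/2)\le J^2$, or $J^2$ when $z=0$. Wald's identity gives both cost bounds. ∎

### A.4 Emulation: Proofs of Theorems 5.1 and 5.2

Write $u_k=v_k(x_k)$. Under update (1), define $\ell_k$ for the analysis only, by running $\mathsf A$ on an independent log. Let $\mathbb E_k$ denote expectation given $R$ and the rounds before $k$.

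#### A.4.1 Error decomposition

**Lemma A.1.** For every input log, $\mathbb E_{r\sim\rho_k}\ell_k(r)\le\delta^2/16$. If $\mathsf A$ is $(C,\eta)$-covered at $R$ and $m\ge C+1$, then also
$$\mathrm{TV}(\mathbb P_{\bar r_k},\mathbb P_R)\le\mathbb E_k\sqrt{\ell_k(R)}+\frac{32H^2N}{\delta^2}\,\mathbb E_k[u_k]+\eta .$$

*Proof.* By Pinsker's inequality, the chain rule and (3),
$$\ell_k(r)\le\frac1{16}\,\mathbb E\sum_x\big(r(x)-\bar r_k(x)\big)^2,$$
where $x$ ranges over the queries of the halted run under $\bar r_k$. The law of this run does not depend on $r$. Averaging over $r\sim\rho_k$ turns each summand into $v_k(x)$. The halting rule bounds their sum by $\delta^2$, which proves the first claim.

The halted and full runs agree unless the rule fires. Split any event according to whether it fires. This gives
$$\mathrm{TV}(\mathbb P_{\bar r_k},\mathbb P_R)=\sup_G\big[\mathbb P_R(G)-\mathbb P_{\bar r_k}(G)\big]\le\mathbb E_k\sqrt{\ell_k(R)}+\mathbb P_R\Big(\sum_xv_k(x)>\delta^2\Big),$$
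where the sum now runs over all $N$ queries. Here we used that the input log is independent of the earlier rounds.

Let $\phi(\tau)=(r(\tau))_{r\in\mathcal F}$, and let $\|\cdot\|$ be the standard deviation under $\rho_k$, which is a seminorm. For any $\xi$,
$$v_k(\tau,\tau')=\|\phi(\tau)-\phi(\tau')\|^2\le2\|\phi(\tau)-\phi(\xi)\|^2+2\|\phi(\tau')-\phi(\xi)\|^2 .$$
Take $\xi\sim\mu$. Under a $C$-covered law on query sequences, Lemma 4.2 bounds the expectation of $\sum_xv_k(x)$ by $4N\cdot8H^2\,\mathbb E_k[u_k]$. Apply Markov's inequality under that law, and pay $\eta$ to return to $\mathbb P_R$. ∎

Let $\bar\ell=\frac1{N_p}\sum_k\mathbb E\,\ell_k(R)$ and $\bar u=\frac1{N_p}\sum_k\mathbb E\,u_k$. By Lemma A.1 and Jensen's inequality,
$$\mathbb E\,\mathrm{TV}(\mathbb P_{\hat R},\mathbb P_R)\le\sqrt{\bar\ell}+\frac{32H^2N}{\delta^2}\,\bar u+\eta .$$
Both theorems therefore follow once we show
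$$\bar\ell\le\frac{\delta^2}4\qquad\text{and}\qquad\bar u\le\frac{\delta^3}{64H^2N}.\tag{6}$$

#### A.4.2 Analysis of the worst-case update

Define
$$W_k=\frac1{|\mathcal F|}\sum_{r\in\mathcal F}\ \prod_{i<k}\sqrt{\frac{P_r(o_i\mid x_i)}{P_R(o_i\mid x_i)}}\;e^{\gamma\ell_i(r)} .$$
Then $W_1=1$, and $\rho_k(r)$ is proportional to the $r$-th summand. Condition on the earlier rounds and on $B_k$. This fixes $x_k$ and $\ell_k$. Since $\gamma\ell_k\le1$, we have $e^{\gamma\ell_k}\le1+2\gamma\ell_k$. Hence
$$\mathbb E\Big[\frac{W_{k+1}}{W_k}\Big]=\mathbb E_{r\sim\rho_k}\Big[\mathrm{BC}\big(r(x_k),R(x_k)\big)\,e^{\gamma\ell_k(r)}\Big]\le1-\frac{u_k}{16\kappa}+\frac{\gamma\delta^2}8 .$$
The inequality uses (4), the first claim of Lemma A.1, and $\mathbb E_{r\sim\rho_k}(r(x_k)-R(x_k))^2\ge u_k$.

Since $\log y\le y-1$, we get $\mathbb E\log W_{N_p+1}\le N_p\big(\gamma\delta^2/8-\bar u/(16\kappa)\big)$. Keeping only the summand $r=R$ gives $\mathbb E\log W_{N_p+1}\ge\gamma N_p\bar\ell-\log|\mathcal F|$. The budget satisfies $N_p\ge8\log|\mathcal F|/(\gamma\delta^2)$, so
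$$\gamma\bar\ell+\frac{\bar u}{16\kappa}\le\frac{\log|\mathcal F|}{N_p}+\frac{\gamma\delta^2}8\le\frac{\gamma\delta^2}4 .$$
Both terms on the left are nonnegative. Substituting the value of $\gamma$ gives (6), and hence Theorem 5.1. Corollary 5.1 is the case $C=n$, $\eta=0$. ∎

#### A.4.3 Analysis of the Bayesian update

Given the earlier rounds and the fresh trajectories of round $k$, the reward $R$ has law $\rho_k$. Lemma A.1 then gives $\bar\ell\le\delta^2/16$.

Write the predictive probability of $o_k=1$ as $\sigma(b)$, where $|b|\le R_{\max}$. The conditional mutual information between $R$ and $o_k$ is
$$\mathbb E_{r\sim\rho_k}\mathrm{KL}\big(\sigma(r(x_k))\,\|\,\sigma(b)\big)\ge\frac{u_k}{2\kappa},$$
by (3). By the chain rule, the expectations of these quantities sum to at most $\mathrm{Ent}(\rho_1)$. Thus $\bar u\le2\kappa\,\mathrm{Ent}(\rho_1)/N_p$. This gives (6), and hence Theorem 5.2. ∎

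### A.5 Suboptimality of OPRL: Proof of Theorem 5.3

If $\mathcal R_k$ is empty, set $w_k=0$ and let the output be arbitrary. For each $r\in\mathcal F$, both
$$e^{L_k(r)-L_k(R)}\qquad\text{and}\qquad\exp\Big(\frac{L_k(r)-L_k(R)}2+\sum_{i<k}\frac{(r(x_i)-R(x_i))^2}{8\kappa}\Big)$$
are nonnegative supermartingales that start at one. For the second, use (4). By Ville's inequality, all of them stay below $e^\Lambda$ with probability at least $1-2/N_p$. On this event, $R\in\mathcal R_k$ for all $k$, and every $r\in\mathcal R_k$ satisfies $\sum_{i<k}(r(x_i)-R(x_i))^2\le12\kappa\Lambda$.

We use the following bound of Russo & Van Roy (2014, Lemma 5). Suppose that widths are at most $B$, and that any two members of the $k$-th set satisfy $\sum_{i<k}(r(x_i)-r'(x_i))^2\le4\beta$. Then
$$\sum_{k\le N_p}w_k(x_k)=O\big(1+Bd_E+\sqrt{\beta d_EN_p}\big).\tag{7}$$
They state it for least-squares balls, but the proof uses only this diameter bound. On our event it applies with $B=2R_{\max}$ and $\beta=12\kappa\Lambda$.

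On the same event, with minima taken over $\mathcal R_{N_p}$,
$$\begin{aligned}V^{\hat\pi}_R-R(\xi_0)&\ge\min_r\big[\underline V_r^{\hat\pi}-r(\xi_0)\big]\ge\min_r\big[V_r^{\pi^*}-r(\xi_0)\big]-\epsilon_T\\&\ge V_R^{\pi^*}-R(\xi_0)-\mathbb E_{\tau\sim d^{\pi^*}}w_{N_p}(\tau,\xi_0)-\epsilon_T .\end{aligned}$$

The sets are nested, so $w_{N_p}\le w_k$. Also, $w_k(\tau,\tau')$ is a seminorm of $(r(\tau)-r(\tau'))_{r\in\mathcal F}$, and this seminorm is fixed before batch $k$ is read. Lemma 4.2 with $p=1$ gives
$$\mathbb E\,w_{N_p}(\tau,\xi_0)\le\mathbb E\,w_k(\tau,\xi_0)\le4H\,\mathbb E\,w_k(x_k).$$
Average over $k$ and apply (7). The failure event contributes $O(HR_{\max}/N_p)$. ∎

### A.6 Lower Bound: Proof of Theorem 6.1

Put $\Delta=20/\sqrt N$. Then $q\ge7$ and $(q+1)\Delta\le1/4$. We use two facts in both instances.

First, $\sigma'\ge1/5$ on $[-1/4,1/4]$. By Hoeffding's inequality, $N$ comparisons identify a logit in $\Delta\mathbb Z\cap[-1/4,1/4]$, except with probability $2e^{-2N(\Delta/10)^2}=2e^{-8}$.

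Second, at steps with actions $\{0,1\}$, the behavioural policy will play $1$ with probability $1/(2H)$. The probability that some logged trajectory has more than $q$ ones is then at most $N_o\binom H{q+1}(2H)^{-q-1}\le1/200$.

#### A.6.1 Two rewards

Take one state per step, actions $\{0,1\}$, and $R_\pm(\tau)=\frac12\pm\frac\Delta H\sum_ha_h$. Every policy is $2H$-covered. Comparing the all-ones and all-zeros trajectories reveals the sign.

The two suboptimalities of any policy sum to $\Delta$. With $\epsilon=\Delta/3$, success therefore requires the two transcript laws to be at distance at least $1/3$. When each logged trajectory has at most $q$ ones, the logits under $R_+$ and $R_-$ differ by at most $2q\Delta/H$. By (5),
$$\frac13\le\frac1{200}+\frac{q\Delta\sqrt{N_p}}{2H},$$
which proves part (a). ∎

#### A.6.2 Bounded independence hides from noisy queries

The next lemma uses one-sided polynomial approximation, a standard tool for bounded independence (Bazzi, 2009).

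**Lemma A.2.** Let $d\ge25$ be odd. Let $(Z_j)$ be a finite family of $2d$-wise independent variables, each taking finitely many values in $[0,\zeta]$. An adaptive procedure makes at most $M\le d/(200\zeta^2)$ flips, where coin $j$ has bias $\sigma(Z_j)$. Then its transcript law is within $0.02$ of the law obtained from fully independent $Z_j$ with the same marginals.

*Proof.* We may assume that the procedure is deterministic. Let $\mathsf D$ be the given law of $Z$ and $\mathsf U$ the independent one. For a transcript $\omega$, let $n_j$ count the flips of coin $j$, and let $S_j$ be its heads minus its tails. Given $Z$, the probability of $\omega$ is
$$2^{-\sum_jn_j}\exp\Big(\sum_j\lambda_j(Z_j)\Big),\qquad\lambda_j(z)=\frac{S_jz}2-n_j\log\cosh\frac z2 .$$
Call $j$ *light* if $n_j\le\zeta^{-2}$, and *heavy* otherwise. There are at most $M\zeta^2\le d$ heavy coins, and $\sum_{\text{light}}n_j^2\le M/\zeta^2$.

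*The light coins carry little evidence.* The oscillation of $\lambda_j$ on $[0,\zeta]$ is at most $\zeta|S_j|/2+n_j\zeta^2/8$. Let $\Gamma(\omega)$ be the sum of the squared oscillations over light coins. Given $Z$, the quantity $S_j-n_j\tanh(Z_j/2)$ is the final value of a martingale, with second moment at most $\mathbb E[n_j\mid Z]$. Thus $\mathbb E\sum_{\text{light}}S_j^2\le2M+M/2$, and
$$\mathbb E\,\Gamma\le\frac{\zeta^2}2\cdot\frac{5M}2+\frac{M\zeta^2}{32}\le\frac d{100}.$$
So $\Gamma\le d$ with probability at least $0.99$ under $\mathsf U$.

*Comparing the two likelihoods.* Fix a transcript with $\Gamma\le d$. Define the following functions of $Z$:
$$Y=\sum_{\text{light}}\big(\lambda_j(Z_j)-\mathbb E\lambda_j(Z_j)\big),\qquad G=\exp\Big(\sum_{\text{heavy}}\lambda_j(Z_j)\Big).$$
Let $Q$ be the Taylor polynomial of $\exp$ of degree $d$. Since $d$ is odd, every real $y$ satisfies
$$0\le e^y-Q(y)\le\sum_{i>d}\frac{|y|^i}{i!}\le2^{-d-1}e^{2|y|}.$$
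Hoeffding's lemma gives $\mathbb E_{\mathsf U}e^{2|Y|}\le2e^{\Gamma/2}$, and Jensen's inequality gives $\mathbb E_{\mathsf U}e^Y\ge1$. Hence
$$\mathbb E_{\mathsf U}Q(Y)\ge\mathbb E_{\mathsf U}e^Y-(\sqrt e/2)^d\ge0.99\,\mathbb E_{\mathsf U}e^Y .$$
The product $G\,Q(Y)$ is a sum of functions of at most $2d$ coordinates each. Its mean is therefore the same under $\mathsf D$ and $\mathsf U$, and
$$\mathbb E_{\mathsf D}[Ge^Y]\ge\mathbb E_{\mathsf D}[G\,Q(Y)]=\mathbb E_{\mathsf U}[G]\,\mathbb E_{\mathsf U}[Q(Y)]\ge0.99\,\mathbb E_{\mathsf U}[Ge^Y].$$
Thus $\Pr_{\mathsf D}(\omega)\ge0.99\Pr_{\mathsf U}(\omega)$ on a set of transcripts of $\mathsf U$-probability at least $0.99$. ∎

#### A.6.3 A large reward class

**Environment.** The first action is $\mathsf{stop}_0$, $\mathsf{stop}_1$ or $\mathsf{go}$, and the behavioural policy chooses it uniformly. Later actions are in $\{0,1\}$. Both stop actions lead to a chain with no further reward. The action $\mathsf{go}$ leads to a context $\theta$, drawn uniformly from the field with $2^{2q}$ elements, which then stays fixed. Every policy is $6H$-covered.

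Among steps $2,\dots,H$, choose $q+1$ disjoint blocks of length $h_0=\lfloor(H-1)/(q+1)\rfloor\ge H/(3q)$. Let $d$ be the largest odd integer that is at most $L/(3q)$, so $d\ge25$ and $d\ge L/(4q)$. Set
$$\zeta=\frac{3q^2\Delta}H,\qquad N^*=\frac d{120000\,\zeta^2},\qquad\epsilon=\min\Big\{\frac1{12},\frac1{75\sqrt{N^*}}\Big\}.$$

**Rewards.** A reward is indexed by a bit $b$ and a polynomial $f$ of degree less than $2d$ over the field. Thus $\log|\mathcal F|\le(4dq+1)\log2\le L$. Let $z_1(\theta),\dots,z_q(\theta)$ be the first $q$ bits of $f(\theta)$. Choose the bit $z_{q+1}(\theta)$ so that $\sum_{i\le q+1}z_i(\theta)\equiv b\pmod2$.

Action $1$ in block $i$ earns $\Delta z_i(\theta)/h_0$. The action $\mathsf{stop}_b$ earns $1/2$, and $\mathsf{stop}_{1-b}$ earns $1/2-3\epsilon$. All other rewards are zero. Returns after $\mathsf{go}$ are at most $1/4$. Hence $\mathsf{stop}_b$ is optimal, and every $\epsilon$-optimal policy plays it with probability at least $2/3$.

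**Rollouts reveal $b$.** Roll out "go, then always 1" and "go, then always 0". The logit of this pair is $\Delta\sum_iz_i(\theta)$, where $\theta$ is the context of the first rollout. The $N$ comparisons identify this sum, and its parity is $b$.

**Logged comparisons do not.** Draw $f$ uniformly. A successful strategy must have output laws at distance at least $1/3$ for $b=0$ and $b=1$. Suppose that $N_p\le N^*$.

1. Change both stop rewards to $1/2$. By (5), each of the two laws moves by at most $3\epsilon\sqrt{N^*}/4\le0.01$.
2. With probability at least $0.99$, the logged contexts are distinct and no logged trajectory has more than $q$ ones. Fix such a log. The returns $Z_j$ of its $\mathsf{go}$ trajectories lie in $[0,q\Delta/h_0]\subseteq[0,\zeta]$. They are $2d$-wise independent, because the values of $f$ are. Each depends on at most $q$ of the $q+1$ bits of its context, so its marginal law does not depend on $b$.
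3. Generate each comparison of $\xi$ with $\xi'$ by flipping coins of biases $\sigma(R(\xi))$ and $\sigma(R(\xi'))$ until they differ. The first coin then shows heads with probability exactly $\sigma(R(\xi)-R(\xi'))$. Each attempt ends with probability at least $1/3$, so the expected number of flips is at most $6N_p$. Aborting after $M=600N_p$ flips moves each law by at most $0.01$.
4. The coins of stop trajectories have known bias and can be flipped internally. Since $M\le d/(200\zeta^2)$, Lemma A.2 puts each law within $0.02$ of a law that does not depend on $b$.

The distance between the output laws is thus at most $0.01+2(0.01+0.01+0.02)<1/3$. Success therefore requires $N_p>N^*\ge cH^2NL/q^5$, which proves part (b). ∎

### A.7 Necessity of the Assumptions: Proof of Proposition 6.1

In both instances, the two suboptimalities of any policy sum to at least $1$. Success therefore requires transcript laws at distance at least $1/3$.

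**(a)** This example is in the spirit of the lower bounds of Zhan et al. (2024). Take $H=2$, one state per step, binary actions, and $R_\pm=\frac12\pm\frac12(a_1-a_2)$. Each logged episode plays $(0,0)$ or $(1,1)$, with equal probability. Every policy is $2$-covered. All logged returns equal $1/2$, so logged comparisons carry no information. The comparison of $(1,0)$ with $(0,1)$ has logit $\pm1$.

**(b)** The first action selects a left or a right chain. On the left, each later action $a_h\in\{0,1\}$ earns $a_h$. On the right, all $H$ steps earn $(H-1\pm1)/H$. Logging is uniform, so every policy is $4$-covered. The comparison of a right trajectory with the all-ones left trajectory has logit $\pm1$.

By Hoeffding's inequality, every logged left return is at most $\frac34(H-1)$, except with probability $N_oe^{-(H-1)/8}$. Comparisons within one chain do not depend on the sign. In a comparison across chains, the right trajectory then wins, except with probability $e^{1-(H-1)/4}$ under either sign. Coupling the two runs gives
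$$\frac13\le N_o\,e^{-(H-1)/8}+N_p\,e^{1-(H-1)/4},$$
so $\max\{N_o,N_p\}\ge e^{\Omega(H)}$. ∎
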